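# Global Policy Improvement in Polynomial Time: A Concave Surrogate for Interactions of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The gain of a policy update is a sum of interactions among decisions. The best update in a trust region is therefore the maximizer of a nonconcave function, and existing methods find only local improvements unless the policy class is assumed to fit the environment. We show that **the value of the best update can be matched in polynomial time, in every environment**. Our method, CIPO, gives each interaction term its own coefficient and rounds the resulting signed likelihood ratio to a policy. This yields a **concave surrogate that never exceeds the true return** and is nearly tight on the whole trust region, even where the interaction expansion diverges. For every fixed radius and accuracy, CIPO competes with all linear or kernel updates in the region. It uses only logged trajectories, whose number has no explicit dependence on the horizon or the dimension. The guarantee extends to softmax policies with bounded logits and to jointly trained agents. We also prove that its exponent is optimal up to a constant factor for pathwise trust regions, and that **the same guarantee is NP-hard for methods that stay inside the policy class**.

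**Keywords:** policy improvement, interaction effects, trust regions, agnostic reinforcement learning, global optimization

## 1 Introduction

Policy optimization methods improve a reference policy by maximizing a surrogate for the return near that policy (Kakade and Langford, 2002; Schulman et al., 2015, 2017). The usual surrogate credits each decision separately. Tang et al. (2020) and Liu and Xiong (2026) identify what it omits: the true gain contains a term for every set of decisions. These terms matter when an orchestrator coordinates language model agents, because one call may be useful only together with another. The IAPO method of Liu and Xiong keeps the first two orders, maximizes them approximately, and verifies on fresh data that the update is safe. This leaves open whether the *best* update can be found.

Existing theory does not answer this question. Global convergence is known for tabular policies, for classes closed under policy improvement, and for classes that approximate the advantage function (Shani et al., 2020; Agarwal et al., 2021; Bhandari and Russo, 2024). Such conditions exclude the traps that interactions create. Agnostic methods dispense with them, but search the policy class exhaustively (Kearns et al., 1999; Jia et al., 2023).

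Keeping more terms of the expansion is not enough, for two reasons. First, three interacting decisions already make it NP-hard to find an update in the class with any appreciable gain (Theorem 4.1). Second, the expansion can diverge within a constant KL divergence of the reference (Remark C.4).

We overcome both obstacles with **CIPO** (Concave Interaction Policy Optimization). The expansion writes a likelihood ratio as a polynomial in the policy parameter, and we replace its monomials by free variables. The result may be negative, but it remains a martingale under the reference policy. Every such martingale can be rounded to a policy whose likelihood ratio is at most its positive part. Policy improvement then becomes the minimization of a hinge loss on failed trajectories.

Several ingredients have precedents. Likelihood ratios are a version of the sequence form of Koller et al. (1996). Abbasi-Yadkori et al. (2014) optimize signed occupancy measures in a given subspace of a known MDP and take positive parts. Replacing monomials by free variables is standard in agnostic supervised learning (Kalai et al., 2008; Shalev-Shwartz et al., 2011). Rohatgi et al. (2025) use it for autoregressive imitation, at a cost exponential in the number of steps handled jointly. Our features give the sequential kernel of Király and Oberhauser (2019), and our treatment of divergence follows the interpolation method of Barvinok (2016). To our knowledge, no earlier polynomial-time algorithm competes with a whole trust region, at arbitrary horizon, without assumptions on the environment.

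- **A Concave Surrogate:** We construct a concave lower bound on the return. It is nearly tight at an interaction order that depends only on the radius and the accuracy (Theorems 3.1 and 3.2).
- **A Global Algorithm:** CIPO matches the best policy in the trust region in polynomial time (Theorem 3.3). It also certifies that no policy in the region is much better, and it has low regret when other agents learn at the same time.
- **Lower Bounds:** Leaving the policy class is necessary, and for pathwise trust regions the exponent of CIPO is optimal up to a constant factor (Theorems 4.1 and 4.3).

## 2 Problem Formulation

### 2.1 Episodes

An episode has $H$ decisions. At step $t$ the agent sees a state $s_t$ and chooses one of at most $A$ actions. The state is the entire visible history, so it determines the earlier states and actions. The episode ends with a return $R\in[0,1]$, and $J(\pi')=\mathbb E_{\pi'}[R]$.

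The laws of $s_1$, of $s_{t+1}$ given $(s_t,a_t)$, and of $R$ given the trajectory are unknown and arbitrary. They may involve hidden states and other agents. Orchestration with frozen workers is a special case, after rescaling reward minus cost to $[0,1]$.

### 2.2 Updates and Trust Regions

Let $\pi$ be the reference policy. We are given features $\phi(s,a)$ in a real Hilbert space, with $\sum_a\pi(a\mid s)\phi(s,a)=0$. The class $\Pi$ consists of all policies of the form
$$
\pi_\theta(a\mid s)=\pi(a\mid s)\big(1+\langle\theta,\phi(s,a)\rangle\big),\qquad\|\theta\|\le1 .
$$
We measure its size by a known number $\Gamma$ such that, on every trajectory,
$$
\sum_{t=1}^H\sum_a\pi(a\mid s_t)\,\|\phi(s_t,a)\|^2\le\Gamma .
$$
Evaluating $\pi$, or an inner product of two features, counts as one operation.

**Examples.** The bounded update of IAPO, with step size $\eta$ and a linear or kernel score $\langle\theta,x(s,a)\rangle$ where $\|x\|\le X$, has $\Gamma=H\eta^2X^2/4$. If $\pi$ is uniform, all memoryless policies of a POMDP with $O$ observations fit in a class with $\Gamma=OH^2A^2$.

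For a policy $\pi'$, define the one-step divergences
$$
h^2(s)=\sum_a\Big(\sqrt{\pi'(a\mid s)}-\sqrt{\pi(a\mid s)}\Big)^2,\qquad
\Delta(s)=\mathrm{KL}\big(\pi'(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).
$$
We study two trust regions of radius $\kappa>0$:
$$
\begin{aligned}
\Pi^{\rm path}_\kappa&=\Big\{\pi'\in\Pi:\ \sum_{t}h^2(s_t)\le\kappa\ \text{ on every trajectory}\Big\},\\
\Pi^{\rm KL}_\kappa&=\Big\{\pi'\in\Pi:\ \mathbb E_{\pi'}\Big[\sum_{t'\ge t}\Delta(s_{t'})\,\Big|\,s_t\Big]\le\kappa\ \text{ at every state } s_t\Big\}.
\end{aligned}
$$

The quantity $h^2$ is at most the KL divergence in either direction, and at most twice the total variation distance. The first region therefore contains the max-KL region of Schulman et al. (2015) with per-step radius $\kappa/H$. It also contains the visit-count region $\beta\le\kappa$ of Liu and Xiong (2026).

The second region bounds the KL divergence of the rest of the episode, from every state. A policy that maximizes $\mathbb E[R]-\mathrm{KL}/\kappa$ from every state satisfies this bound, since reverting to $\pi$ would lose at most $1$ in return.

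### 2.3 Learning Objective

Let $\Pi_\kappa$ be either region, and let $J^\star_\kappa=\sup_{\pi'\in\Pi_\kappa}J(\pi')$. Given $\epsilon\in(0,1)$, we want a policy $\hat\pi$ with
$$
\mathbb E\,J(\hat\pi)\ge J^\star_\kappa-2\epsilon. \tag{1}
$$
The policy $\hat\pi$ must be efficiently executable, but need not belong to $\Pi$.

## 3 CIPO

### 3.1 A Concave View of Policy Improvement

Write $\phi_t=\phi(s_t,a_t)$. The interaction features of order $m$ are
$$
\Phi^{(m)}_t=\sum_{t_1<\dots<t_m\le t}\phi_{t_1}\otimes\cdots\otimes\phi_{t_m},\qquad\Phi^{(0)}_t=1 .
$$
The likelihood ratio of $\pi_\theta$ is $\prod_t(1+\langle\theta,\phi_t\rangle)=\sum_m\langle\theta^{\otimes m},\Phi_H^{(m)}\rangle$. Multiplying by $R$ and taking expectations under $\pi$ gives the interaction expansion of Liu and Xiong.

Fix an order $r$ and set
$$
\lambda=\frac r{\Gamma+2r},\qquad B^2=2\lambda^{-r},\qquad D=e^rB^2=2e^r\Big(2+\frac\Gamma r\Big)^r .
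$$
Stack the features as $\Phi_t=(\lambda^{m/2}\Phi^{(m)}_t)_{m=1}^r$. For any vector $W$ in the same space, let
$$
M^W_t=M^W(s_t,a_t)=1+\langle W,\Phi_t\rangle .
$$
With $x_+=\max\{x,0\}$, define a policy and a surrogate by
$$
\pi_W(a\mid s)\ \propto\ \pi(a\mid s)\,M^W(s,a)_+,\qquad
F(W)=1-\mathbb E_\pi\big[(1-R)\,(M^W_H)_+\big].
$$
If all weights vanish at $s$, then $\pi_W$ follows $\pi$ there.

**Theorem 3.1 (Concave lower bound).** *The function $F$ is concave, and $J(\pi_W)\ge F(W)$ for every $W$.*

The bound has no remainder term and no restriction on the step size. The trust region is needed only to show that it is tight.

**Theorem 3.2 (Tightness on the trust region).** *For every $\pi_\theta\in\Pi_\kappa$ there is a $W$ with $\|W\|\le B$ and $F(W)\ge J(\pi_\theta)-\epsilon$, provided that $r$ is chosen as follows.*

*(i) For $\Pi^{\rm path}_\kappa$, take*
$$
r=r_{\rm path}:=\min\big\{n\ge1:\ (48\kappa/n)^{n/2}\le\epsilon\big\}.
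$$

*(ii) For $\Pi^{\rm KL}_\kappa$, take $r=\lceil C_\kappa\log(2/\epsilon)\rceil$, where $C_\kappa=\exp(e^{O(1+\kappa)})$.*

*The vector $W$ does not depend on the environment.*

We have $r_{\rm path}=O(1+\kappa+\log(1/\epsilon))$. For fixed $\kappa$, it grows as $\log(1/\epsilon)/\log\log(1/\epsilon)$.

In case (i), $W$ encodes the truncated expansion. In case (ii), truncation can fail, and $W$ encodes a resummation of the series. The algorithm does not need to know which resummation to use, because it optimizes over all $W$.

### 3.2 Global Policy Optimization

CIPO runs projected stochastic gradient ascent on $F$.

> **Algorithm 1: Concave Interaction Policy Optimization**
>
> **Input:** $N$ independent trajectories of $\pi$ with their returns.
>
> 1. Set $W_1=0$ and $\alpha=B/\sqrt{e^rN}$.
> 2. For $i=1,\dots,N$, compute on the $i$-th trajectory
> $$g_i=-(1-R)\,\mathbf 1\{M_H^{W_i}>0\}\,\Phi_H,$$
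> and let $W_{i+1}$ be the projection of $W_i+\alpha g_i$ onto $\{\|W\|\le B\}$.
> 3. Return $\hat\pi=\pi_{\bar W}$, where $\bar W=\frac1N\sum_{i=1}^NW_i$.

The tensors are never formed, since a dynamic program computes their inner products (Appendix D.1). The following is our main result.

**Theorem 3.3 (Global policy improvement).** *Let $r$ be as in Theorem 3.2. In every environment, Algorithm 1 achieves (1) from*
$$
N=\Big\lceil\frac{2e^r(2+\Gamma/r)^r}{\epsilon^2}\Big\rceil
$$
*trajectories of $\pi$. Training takes $O(rH^2N^2)$ operations, and one episode of $\hat\pi$ takes $O(rH^2AN)$ operations.*

For fixed $\kappa$ and $\epsilon$, the cost is polynomial in $\Gamma$, $H$ and $A$. The sample size depends on the horizon and the features only through $\Gamma$.

Since $h^2(s)\le\sum_a\pi(a\mid s)\|\phi(s,a)\|^2$, we also have $\Pi=\Pi^{\rm path}_\Gamma$. Thus $e^{O(\Gamma)}\,\mathrm{poly}(1/\epsilon)$ trajectories suffice to compete with the entire class.

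The result extends to the usual softmax parameterization.

**Corollary 3.4 (Softmax policies).** *Let $x(s,a)\in\mathbb R^d$ be centered under $\pi$, with $\|x\|\le X$ and $X\ge1$. Consider the policies*
$$
\pi'(a\mid s)\propto\pi(a\mid s)\,e^{\langle w,x(s,a)\rangle},\qquad\|w\|\le1,\quad\max_{s,a}|\langle w,x(s,a)\rangle|\le b,
$$
*that satisfy either trust-region constraint with radius $\kappa$. For fixed $b,\kappa,\epsilon$, a policy whose expected return is within $3\epsilon$ of the best of them can be learned and executed in time polynomial in $d$, $X$, $H$ and $A$.*

Without a bound on the logits, a single decision would already contain agnostic learning of halfspaces, which is hard under standard average-case assumptions (Daniely, 2016).

### 3.3 Certificates and Jointly Trained Agents

The certificate of IAPO shows that a proposed update is safe. Concavity lets us also certify that nothing in the trust region is much better.

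**Theorem 3.5 (Two-sided certificate).** *Let $\delta\in(0,1)$. From $O(D\log(2/\delta)/\epsilon^2)$ trajectories of $\pi$, repeated runs of Algorithm 1 produce a policy $\hat\pi$ and a number $\hat F$ such that, with probability at least $1-\delta$,*
$$
J(\hat\pi)\ge\hat F-\epsilon\qquad\text{and}\qquad J^\star_\kappa\le\hat F+4\epsilon .
$$

When other agents are trained too, the environment changes between episodes. Let episode $i$ have its own environment and objective $J_i$, chosen as any function of the earlier episodes and subject to the same bound $\Gamma$.

*Online CIPO* tosses a private coin in each episode. With probability $\epsilon$, it plays $\pi$ and takes the projected step with $g_i/\epsilon$ in place of $g_i$, using $\alpha=B\sqrt{\epsilon/(e^rN)}$. Otherwise it plays $\pi_{W_i}$ and sets $W_{i+1}=W_i$.

**Theorem 3.6 (Changing environments).** *If $N\ge D/\epsilon^3$, the returns $R_1,\dots,R_N$ of online CIPO satisfy*
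$$
\mathbb E\Big[\sup_{\pi'}\frac1N\sum_{i=1}^N\big(J_i(\pi')-R_i\big)\Big]\le4\epsilon,
$$
*where $\pi'$ ranges over the policies that lie in $\Pi_\kappa$ in all $N$ environments.*

Suppose that several agents, each with its own observations and return, run online CIPO independently. Then no agent gains more than $4\epsilon$ in expectation from its best fixed deviation in its trust region, however many decisions that deviation coordinates. Their play is thus an approximate coarse correlated equilibrium with respect to these deviations. In general nonconcave games, equilibria against local deviations are intractable beyond the first-order regime (Cai et al., 2024).

## 4 Lower Bounds

### 4.1 Leaving the Class Is Necessary

PPO, TRPO and IAPO return a member of the class they optimize over. No efficient method of this kind can match Theorem 3.3.

**Theorem 4.1 (Hardness inside the class).** *Let $\kappa=3$, for either region. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns a parameter $\theta$ with $\pi_\theta\in\Pi$ and $\mathbb E\,J(\pi_\theta)\ge J^\star_\kappa-0.49$. This holds even if the environment is known, $H=3$, $A=2$, and $\pi$ is uniform.*

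In these instances the reference has return $1/2$. Such a method therefore cannot guarantee a gain of $0.01$ when almost $1/2$ is available.

### 4.2 The Exponent

Our bound on episodes is unconditional. Our bound on time uses a standard assumption.

**Assumption 4.2 (Sparse noisy parity).** There are constants $c>0$ and $k_0$ such that the following holds for each $k\ge k_0$. Let $x$ be uniform on $\{\pm1\}^d$. No randomized algorithm with running time $O(d^{ck})$ distinguishes, with advantage $1/3$, between these two kinds of samples $(x,y)$:

- $y$ is an independent uniform sign;
- $y$ is the product of an unknown set of $k$ coordinates of $x$, flipped with probability $1/4$.

All known algorithms for this problem take time $d^{\Omega(k)}$ (see Valiant, 2015).

**Theorem 4.3 (Necessity of the exponent).** *Fix $\kappa\ge2$ and $\epsilon\le2^{-8}$. Consider any algorithm that achieves (1) on every instance, possibly by running arbitrary policies adaptively. Let $k=\lfloor(r_{\rm path}-1)/96\rfloor$ for $\Pi^{\rm path}_\kappa$, and let $k=\lfloor\frac\kappa4\log_2\frac1\epsilon\rfloor$ for $\Pi^{\rm KL}_\kappa$.*

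*(i) For $\Pi^{\rm path}_\kappa$, the algorithm needs at least $\frac12\sqrt\epsilon\,\lfloor\sqrt\Gamma/k\rfloor^k-1$ episodes.*

*(ii) Suppose that Assumption 4.2 holds and $k\ge k_0$. For either region, the time to train and execute the policy is not $O(\Gamma^{ck-1})$, even if $H=k$, $A=2$, and $\pi$ is uniform.*

Together with Theorem 3.3, part (i) shows that the minimax number of episodes for the pathwise region is $\Gamma^{\Theta(r_{\rm path})}$ as $\Gamma\to\infty$. Under Assumption 4.2, part (ii) shows that the time exponent for the KL region is $\Theta(\log(1/\epsilon))$ at every fixed radius $\kappa\ge2$.

**What remains open.** We do not know the right dependence of the exponent on $\kappa$ for the KL region, where our bounds are linear and doubly exponential. Our results do not cover a KL constraint imposed only on average from the initial state. The constants are large, and we report no experiments.

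## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.
- Y. Abbasi-Yadkori, P. Bartlett, and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.
- A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.
- Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. On tractable Φ-equilibria in non-concave games. *NeurIPS*, 2024.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- J. Håstad. Some optimal inapproximability results. *JACM*, 2001.
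- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.
- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- F. Király and H. Oberhauser. Kernels for sequentially ordered data. *JMLR*, 2019.
- D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 1996.
- M. Littman. Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*, 1994.
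- K. Liu and G. Xiong. Learning multi-agent orchestration: Higher-order interactions in policy improvement. arXiv:2611.07495, 2026.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
- J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015.
- J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- L. Shani, Y. Efroni, and S. Mannor. Adaptive trust region policy optimization. *AAAI*, 2020.
- Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.
- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.
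- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Conventions and Two Elementary Lemmas

State sets are finite, and no bound depends on their size. We keep only the states and actions that occur with positive probability under $\pi$. An episode that ends early is padded with single-action states, where the features and divergences vanish. Unless marked otherwise, expectations over a trajectory are under $\pi$.

**Lemma A.1.** *Let $X_0=1$, and let $X_t\ge0$ be a function of $(s_t,a_t)$ with $\mathbb E[X_t\mid s_t]\le(1+v(s_t))X_{t-1}$. If $\sum_tv(s_t)\le V$ on every trajectory, then $\mathbb E X_H\le e^V$.*

*Proof.* The process $X_t\exp(-\sum_{t'\le t}v(s_{t'}))$ is a supermartingale that starts at $1$. Its last value is at least $e^{-V}X_H$. ∎

**Lemma A.2.** *On each trajectory, let $X(z)=\sum_nX_nz^n$ be analytic on a neighborhood of the disc $|z|\le\varrho$, where $\varrho>1$. If $\mathbb E|X(z)|\le Y$ whenever $|z|=\varrho$, then*
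$$
\mathbb E\Big|X(1)-\sum_{n\le r}X_n\Big|\le\frac{Y\varrho^{-r}}{\varrho-1}.
$$

*Proof.* Cauchy's formula gives $\mathbb E|X_n|\le Y\varrho^{-n}$. Sum over $n>r$. ∎

## Appendix B: Proof of Theorem 3.1 (Concave Lower Bound)

The map $W\mapsto(M_H^W)_+$ is convex and $1-R\ge0$, so $F$ is concave.

The features satisfy
$$
\Phi^{(m)}_t=\Phi^{(m)}_{t-1}+\Phi^{(m-1)}_{t-1}\otimes\phi_t. \tag{2}
$$
Since $\phi$ is centered, it follows that $\sum_a\pi(a\mid s_t)M^W(s_t,a)=M^W_{t-1}$, with $M_0^W=1$. The normalizer of $\pi_W$ therefore satisfies
$$
Z_t:=\sum_a\pi(a\mid s_t)\,M^W(s_t,a)_+\ \ge\ M^W_{t-1}.
$$

Let $L_t$ be the likelihood ratio of $\pi_W$ to $\pi$ through step $t$. We claim that $L_t\le(M_t^W)_+$. This holds at $t=0$, and it holds at $t$ if $L_{t-1}=0$. Otherwise, the induction hypothesis gives $0<L_{t-1}\le M^W_{t-1}\le Z_t$, so
$$
L_t=L_{t-1}\,\frac{(M^W_t)_+}{Z_t}\le(M_t^W)_+ .
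$$
Hence $1-J(\pi_W)=\mathbb E[(1-R)L_H]\le\mathbb E[(1-R)(M^W_H)_+]=1-F(W)$. ∎

## Appendix C: Proof of Theorem 3.2 (Tightness on the Trust Region)

Fix $\pi_\theta\in\Pi_\kappa$ and let $u_t=\langle\theta,\phi_t\rangle\ge-1$. For complex $z$, put
$$
L(z)=\prod_{t=1}^H(1+zu_t)=\sum_{m\ge0}z^me_m,\qquad e_m=\langle\theta^{\otimes m},\Phi_H^{(m)}\rangle .
$$
It suffices to find $c_1,\dots,c_r\in[0,1]$, depending only on $\kappa$ and $\epsilon$, with
$$
\mathbb E\Big|L(1)-1-\sum_{m=1}^rc_me_m\Big|\le\epsilon. \tag{3}
$$
Indeed, take $W=(c_m\lambda^{-m/2}\theta^{\otimes m})_{m=1}^r$. Then $M_H^W=1+\sum_{m=1}^rc_me_m$. Since $\lambda\le1/2$, we have $\|W\|^2\le\sum_{m=1}^r\lambda^{-m}\le B^2$. Since $L(1)\ge0$, we have $(M_H^W)_+\le L(1)+|M_H^W-L(1)|$. Therefore
$$
F(W)\ge1-\mathbb E[(1-R)L(1)]-\epsilon=J(\pi_\theta)-\epsilon .
$$

### C.1 The Pathwise Region

**Lemma C.1 (Complex step sizes).** *If $\sum_th^2(s_t)\le\kappa$ on every trajectory, then $\mathbb E|L(z)|\le e^{6\varrho^2\kappa}$ whenever $|z|\le\varrho$ and $\varrho\ge1$.*

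*Proof.* For complex $w$,
$$
|1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\ 2|w|\}.
$$
The first bound follows from $\sqrt{1+y}\le1+y/2$, and the second from the triangle inequality.

For $u\ge-1$, let $x=\sqrt{1+u}$, so that $u=(x-1)(x+1)$. If $x\le2$, then $u^2/2\le\frac92(x-1)^2$. If $x\ge2$, then $2|u|\le6(x-1)^2$. Hence
$$
|1+zu|\le1+u\operatorname{Re}z+6\varrho^2\big(\sqrt{1+u}-1\big)^2 .
$$
Given $s_t$, the variable $u_t$ has mean zero and $(\sqrt{1+u_t}-1)^2$ has mean $h^2(s_t)$. Apply Lemma A.1 to $X_t=\prod_{t'\le t}|1+zu_{t'}|$. ∎

*Proof of Theorem 3.2(i).* The definition of $r$ forces $r>48\kappa$, so $\varrho=\sqrt{r/(12\kappa)}\ge2$. Take every $c_m=1$. By Lemmas A.2 and C.1, the left side of (3) is at most
$$
e^{r/2}(12\kappa/r)^{r/2}\le(48\kappa/r)^{r/2}\le\epsilon.\qquad∎
$$

### C.2 The KL Region

Here the divergence accumulated along a trajectory can be arbitrarily large. We cut the episode into blocks of bounded divergence, as in the theory of BMO martingales (Kazamaki, 1994).

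Let $\pi'$ be any policy that satisfies the KL constraint, and condition on a state $s_t$. Define the event
$$
\mathcal E=\Big\{\sum_{j=t}^H\Delta(s_j)>2\kappa\Big\}.
$$
On $\mathcal E$, let $\sigma$ be the first step at which the partial sum exceeds $2\kappa$. Otherwise let $\sigma=H$. Then $\sigma$ is a stopping time, and $\mathcal E$ is determined at time $\sigma$. The constraint gives $\Delta(s)\le\kappa$ at every state, so
$$
\sum_{j=t}^\sigma h^2(s_j)\le\sum_{j=t}^\sigma\Delta(s_j)\le3\kappa. \tag{4}
$$

**Lemma C.2 (Chance that a block is the last).** *Let $p=e^{-2\kappa}/4$. If a policy $\pi''$ satisfies $\mathrm{KL}(\pi'(\cdot\mid s)\|\pi''(\cdot\mid s))\le\Delta(s)$ at every state, then $\Pr_{\pi''}(\mathcal E\mid s_t)\le1-p$.*

*Proof.* By Markov's inequality, $\Pr_{\pi'}(\mathcal E^c\mid s_t)\ge1/2$. By the chain rule, the laws of the remaining trajectory under $\pi'$ and $\pi''$ have KL divergence at most $\kappa$. Let $q=\Pr_{\pi''}(\mathcal E^c\mid s_t)$. Data processing gives $\frac12\log(1/q)-\log2\le\kappa$, so $q\ge p$. ∎

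**Lemma C.3 (A neighborhood of the real segment).** *Let $\pi_\theta\in\Pi_\kappa^{\rm KL}$, $C=e^{162\kappa}$ and $\xi=p/(2C)$. If $z$ is within distance $\xi$ of $[0,1]$, then $\mathbb E|L(z)|\le1/\xi$.*

*Proof.* Condition on $s_t$, and let $G(z)=\prod_{j=t}^\sigma(1+zu_j)$. The event $\{j\le\sigma\}$ is determined by $s_j$, so Lemma C.1 applies to the variables $u_j\mathbf 1\{j\le\sigma\}$. With (4), it gives $\mathbb E[|G(z)|\mid s_t]\le C$ for $|z|\le3$. Cauchy's formula then gives $\mathbb E[|G'(z)|\mid s_t]\le C$ for $|z|\le2$.

For $x\in[0,1]$, $G(x)$ is the stopped likelihood ratio of the policy $(1-x)\pi+x\pi_\theta$. By convexity of KL, this policy satisfies the hypothesis of Lemma C.2 with $\pi'=\pi_\theta$. Thus, for $|z-x|\le\xi$,
$$
\mathbb E\big[|G(z)|\mathbf 1_{\mathcal E}\mid s_t\big]\le1-p+C\xi=1-p/2 .
$$

Let $Y$ be the maximum of $\mathbb E[|\prod_{j\ge t}(1+zu_j)|\mid s_t]$ over all steps and states. It is finite and at least $1$. On $\mathcal E^c$, the product equals $G(z)$. On $\mathcal E$, the factors after step $\sigma$ have conditional expected modulus at most $Y$. Therefore $Y\le C+(1-p/2)Y$, which gives $Y\le2C/p=1/\xi$. ∎

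*Proof of Theorem 3.2(ii).* Following Barvinok (2016), we map a disc into this neighborhood. Let $\omega=\xi/2$, and set
$$
f(\zeta)=-\omega\log\big(1-(1-e^{-1/\omega})\zeta\big),\qquad
\varrho=\frac{1-e^{-1-1/\omega}}{1-e^{-1/\omega}}\ \ge\ 1+\tfrac12e^{-1/\omega}.
$$
Then $f(0)=0$, $f(1)=1$, and the Taylor coefficients of $f$ are nonnegative.

For $|\zeta|\le\varrho$, the argument of the logarithm has positive real part and modulus in $[e^{-1-1/\omega},2]$. So $\operatorname{Re}f(\zeta)\in[-\omega,1+\omega]$ and $|\operatorname{Im}f(\zeta)|\le1.6\,\omega$. Hence $f(\zeta)$ is within $2\omega=\xi$ of $[0,1]$.

Apply Lemma A.2 to $L(f(\zeta))=\sum_me_mf(\zeta)^m$, with the bound of Lemma C.3. Its Taylor coefficients of degree at most $r$ sum to $1+\sum_{m=1}^rc_me_m$, where $c_m$ is the sum of the coefficients of $f^m$ up to degree $r$. We have $0\le c_m\le f(1)^m=1$. The left side of (3) is at most $\varrho^{-r}/(\xi(\varrho-1))$. Since $1/\xi=8e^{164\kappa}$, this is at most $\epsilon$ for the stated $r$. ∎

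**Remark C.4 (The expansion can diverge).** Let $\pi$ stop with probability $1/3$ at each decision, and let $\pi_\theta$ always stop. The KL constraint holds with $\kappa=\log3$. Let $R=1$ exactly when the number of continuations is a multiple of $10$. As $H\to\infty$, for $z$ near $0$,
$$
\mathbb E[R\,L(z)]\to\frac{1-q}{1-q^{10}},\qquad q=\tfrac23(1-z).
$$
This function has a pole where $q$ is the tenth root of unity at angle $36^\circ$. There $|z|^2=3.25-3\cos36^\circ<1$. The limiting interaction terms are therefore unbounded as their order grows.

## Appendix D: Proofs for the Algorithm

### D.1 Variance and Computation

**Lemma D.1.** *We have $\mathbb E\|\Phi_H\|^2\le e^r$.*

*Proof.* Let $v(s)=\sum_a\pi(a\mid s)\|\phi(s,a)\|^2$. By (2) and centering,
$$
\mathbb E\big[\|\Phi_t^{(m)}\|^2\mid s_t\big]=\|\Phi^{(m)}_{t-1}\|^2+v(s_t)\,\|\Phi_{t-1}^{(m-1)}\|^2 .
$$
So $X_t=1+\|\Phi_t\|^2$ satisfies $\mathbb E[X_t\mid s_t]\le(1+\lambda v(s_t))X_{t-1}$. Lemma A.1 gives $\mathbb EX_H\le e^{\lambda\Gamma}\le e^r$. ∎

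For two trajectories, let $K_m(t,j)=\langle\Phi_t^{(m)},\tilde\Phi_j^{(m)}\rangle$. Then $K_0=1$, and for $m\ge1$ we have $K_m(0,j)=K_m(t,0)=0$. By (2),
$$
K_m(t,j)=K_m(t-1,j)+K_m(t,j-1)-K_m(t-1,j-1)+K_{m-1}(t-1,j-1)\langle\phi_t,\tilde\phi_j\rangle .
$$
The full table costs $O(rH^2)$ operations. Extending it by one candidate action costs $O(rH)$.

Each $W_i$ is a linear combination of the features of earlier trajectories. We store its coefficients and its norm, and a projection rescales them. Training therefore needs $O(N^2)$ tables. Executing $\pi_{\bar W}$ extends $N$ tables by at most $A$ candidates at each of $H$ steps. This gives the operation counts in Theorem 3.3.

### D.2 Proof of Theorem 3.3

Projection does not increase the distance to any $W$ with $\|W\|\le B$. Expanding $\|W_i+\alpha g_i-W\|^2$ and telescoping gives the usual inequality (Zinkevich, 2003):
$$
\sum_{i=1}^N\langle g_i,W-W_i\rangle\le\frac{B^2}{2\alpha}+\frac\alpha2\sum_{i=1}^N\|g_i\|^2. \tag{5}
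$$
Given the earlier trajectories, the mean of $g_i$ is a supergradient of $F$ at $W_i$. By Lemma D.1, $\mathbb E\|g_i\|^2\le e^r$.

Let $F^\star=\sup_{\|W\|\le B}F(W)$. Taking expectations in (5) and using concavity gives
$$
\mathbb E\,F(\bar W)\ge F^\star-\sqrt{D/N}\ge F^\star-\epsilon. \tag{6}
$$
Theorem 3.1 gives $J(\hat\pi)\ge F(\bar W)$, and Theorem 3.2 gives $F^\star\ge J^\star_\kappa-\epsilon$. ∎

### D.3 Proof of Corollary 3.4

In this proof, $C_b$ denotes constants that depend only on $b$. Fix a comparator $\pi'$ and a state $s$, and let $\mathbb E_a$ average over $a\sim\pi(\cdot\mid s)$. Write
$$
\ell=\langle w,x(s,a)\rangle,\qquad v=\mathbb E_a\ell^2,\qquad Z=\mathbb E_ae^\ell\in[1,e^b],\qquad u=\frac{e^\ell-Z}Z .
$$
The ratio $1+u$ lies in $[e^{-2b},e^b]$. So $h^2(s)$, $\Delta(s)$, $\mathbb E_au^2$ and $\mathbb E_a\log^2(1+u)$ agree up to factors $C_b$. They also agree with $v$ up to such factors, because $v=\operatorname{Var}_a\log(1+u)$ and $\mathbb E_au^2\le\operatorname{Var}_ae^\ell\le e^{2b}v$. The pathwise constraint thus implies the KL constraint with radius $C_b\kappa$, and it suffices to treat the KL constraint.

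For $\nu\le1/2$, choose polynomials $P$ and $Q$ such that

- $P-\exp$ and its derivative are bounded by $\nu$ on $[-b,b]$;
- $|Q(y)-1/y|\le\nu$ on $[1/2,2e^b]$.

Let $\bar P=\mathbb E_aP(\ell)$ and $\tilde u=(P(\ell)-\bar P)\,Q(\bar P)$. The function $P-\exp$ is $\nu$-Lipschitz, and $|Q(\bar P)-1/Z|\le3\nu$. Hence
$$
\mathbb E_a\tilde u=0,\qquad|\tilde u-u|\le C_b\nu,\qquad\mathbb E_a(\tilde u-u)^2\le C_b\nu^2v .
$$
For small $\nu$, we have $1+\tilde u\ge e^{-2b}/2$, so $\tilde\pi=\pi(1+\tilde u)$ is a policy. Bounding KL by $\chi^2$ gives, at every state,
$$
\mathrm{KL}(\pi'\|\tilde\pi)\le C_b\nu^2\Delta(s),\qquad\mathrm{KL}(\tilde\pi\|\pi)\le C_b\Delta(s).
$$

Choose $\nu$ so that also $C_b\nu^2\le\min\{1,\epsilon^2/\kappa\}$. The chain rule and Pinsker's inequality give $|J(\tilde\pi)-J(\pi')|\le\epsilon$.

Let $T$ be the maximum of $\mathbb E_{\tilde\pi}[\sum_{j\ge t}\Delta(s_j)\mid s_t]$ over all steps and states. By (4) and Lemma C.2, $T\le3\kappa+(1-p)T$. So $\tilde\pi$ satisfies the KL constraint with radius $3C_b\kappa/p$.

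Finally, $\tilde u$ is a polynomial in $w$ whose degree $n$ depends only on $b,\kappa,\epsilon$. Expanding it gives $\tilde u=\langle\theta,\phi(s,a)\rangle$ with $\theta=(n+1)^{-1/2}(w^{\otimes j})_{j=0}^n$, so $\|\theta\|\le1$. The features are centered, do not depend on $w$, and have dimension $O(d^n)$ and norm $O(X^n)$. Apply Theorem 3.3 with $\Gamma=O(HX^{2n})$. ∎

### D.4 Proof of Theorem 3.5

Run Algorithm 1 independently $n=\lceil\log_2(2/\delta)\rceil$ times. By (6) and Markov's inequality, each run has $F(\bar W)\ge F^\star-2\epsilon$ with probability at least $1/2$. So some run does, except with probability $\delta/2$.

For $\|W\|\le B$, the variable $(1-R)(M_H^W)_+$ has second moment at most $1+\mathbb E\langle W,\Phi_H\rangle^2\le2D$. By Chebyshev's inequality, its average over $\lceil8D/\epsilon^2\rceil$ fresh trajectories is within $\epsilon$ of its mean with probability at least $3/4$. Take the median of $\lceil8\log(2n/\delta)\rceil$ such averages. By Hoeffding's inequality, all $n$ values of $F$ are then estimated within $\epsilon$, except with probability $\delta/2$.

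Let $\hat F$ be the largest estimate, and let $\hat\pi$ be the corresponding policy. Theorem 3.1 gives $J(\hat\pi)\ge\hat F-\epsilon$. Theorem 3.2 gives $J^\star_\kappa\le F^\star+\epsilon\le\hat F+4\epsilon$. ∎

### D.5 Proof of Theorem 3.6

Let $F_i$ be the surrogate of the $i$-th environment. Let $\hat g_i=g_i/\epsilon$ if $\pi$ is played in episode $i$, and $\hat g_i=0$ otherwise. Given the past and the environment, the mean $\bar g_i$ of $\hat g_i$ is a supergradient of $F_i$ at $W_i$, and $\mathbb E\|\hat g_i\|^2\le e^r/\epsilon$.

For every $W$ with $\|W\|\le B$,
$$
\sum_i\big(F_i(W)-F_i(W_i)\big)\le\sum_i\langle\hat g_i,W-W_i\rangle+B\Big\|\sum_i(\bar g_i-\hat g_i)\Big\|-\sum_i\langle\bar g_i-\hat g_i,W_i\rangle .
$$
By (5), the supremum of the first term over $W$ has mean at most $\sqrt{DN/\epsilon}$. The second term has the same bound, because martingale differences are orthogonal. The third term has mean zero. Hence
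$$
\mathbb E\sup_{\|W\|\le B}\frac1N\sum_i\big(F_i(W)-F_i(W_i)\big)\le2\sqrt{\frac D{\epsilon N}}\le2\epsilon .
$$

By Theorem 3.2, each comparator $\pi'$ has a single $W$ with $F_i(W)\ge J_i(\pi')-\epsilon$ for all $i$. By Theorem 3.1, the conditional mean of $R_i$ is at least $(1-\epsilon)J_i(\pi_{W_i})\ge F_i(W_i)-\epsilon$. The three errors sum to $4\epsilon$. ∎

## Appendix E: Proofs of the Lower Bounds

Constraint satisfaction and noisy parity have been used before to show hardness in sequential decision problems (Littman, 1994; Abbasi-Yadkori et al., 2013). The reductions below keep the comparator inside a trust region of constant radius.

### E.1 Proof of Theorem 4.1

Consider systems of equations $x_{i_1}x_{i_2}x_{i_3}=y$ over $\{\pm1\}$, with three distinct variables per equation and $d$ variables in total. Håstad (2001) proved the following for every $\gamma>0$. It is NP-hard to distinguish systems in which some assignment satisfies a fraction $1-\gamma$ of the equations from systems in which no assignment satisfies more than $1/2+\gamma$. Take $\gamma=0.001$.

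Let the initial state be a uniformly random equation. The agent chooses three signs, and $R=\mathbf 1\{a_1a_2a_3=y\}$. Let $\phi(s_t,a)=\sqrt d\,a\,\mathbf e_{i_t}$, so that $\Gamma=3d$.

Under $\pi_\theta$, the signs are independent with means $\sqrt d\,\theta_{i_t}\in[-1,1]$. So $J(\pi_\theta)$ is the expected fraction of equations satisfied by a random assignment with these means. Every assignment $x$ is represented by $\theta=x/\sqrt d$. Each step has KL divergence at most $\log2$, so all of $\Pi$ lies in both regions of radius $3$.

For systems of the first kind, the assumed algorithm has $\mathbb E\,J(\pi_\theta)\ge0.509$. It therefore has $J(\pi_\theta)>0.501$ with probability at least $0.008$. For systems of the second kind, $J(\pi_\theta)\le0.501$ always. Since $J(\pi_\theta)$ is computable in polynomial time, repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

### E.2 Proof of Theorem 4.3

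For the pathwise region, let $n=r_{\rm path}-1$ and $\eta=\min\{1,\kappa/(2k)\}$. Since $\kappa\ge2$, we have $n\ge96$ and $k\ge1$. Minimality of $r_{\rm path}$ gives $(48\kappa/n)^{n/2}>\epsilon$. Since $k\le n/96$,
$$
\eta^k\ge\min\{1,48\kappa/n\}^{n/4}\ge\sqrt\epsilon\ge16\epsilon. \tag{7}
$$

**Part (i).** We may assume $A=\lfloor\sqrt\Gamma/k\rfloor\ge2$, since the bound is otherwise trivial. Take $H=k$ and let $\pi$ be uniform on $A$ actions. Let $R=1$ exactly when the actions equal a hidden, uniformly random sequence $a^\star$. The features
$$
\phi(s_t,a)=\sqrt k\,\Big(A\,\mathbf e_{t,a}-\sum_{a'}\mathbf e_{t,a'}\Big)
$$
are centered and satisfy the size bound, because $k^2A^2\le\Gamma$.

The parameter $\theta=\frac\eta{\sqrt k}\sum_t\mathbf e_{t,a_t^\star}$ has norm at most $1$. Its policy plays $a^\star_t$ with probability $\eta$ and follows $\pi$ otherwise. Thus $\sum_th^2(s_t)\le2k\eta\le\kappa$, and $J(\pi_\theta)\ge\eta^k\ge\sqrt\epsilon$.

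A failed episode reveals only that one sequence is wrong. Counting one execution of the output as a further guess, an algorithm with $N$ episodes has expected return at most $(N+1)/A^k$. So (1) requires $(N+1)/A^k\ge\sqrt\epsilon-2\epsilon\ge\sqrt\epsilon/2$.

**Part (ii), pathwise region.** Each episode uses one sample $(x,y)$ from Assumption 4.2. The agent sees $x$, chooses $k$ signs, and receives $R=\mathbf 1\{a_1\cdots a_k=y\}$. Let $\phi(s_t,a)=\sqrt k\,a\,(\mathbf e_t\otimes x)$, so that $\Gamma=k^2d$.

If $y$ is independent of $x$, every policy has return $1/2$. Suppose instead that $y$ is a noisy parity of coordinates $i_1,\dots,i_k$. The parameter $\theta=\frac\eta{\sqrt k}\sum_t\mathbf e_t\otimes\mathbf e_{i_t}$ gives independent signs with means $\eta x_{i_t}$. Its total divergence is at most $k\eta^2\le\kappa$. By (7), its return is
$$
\tfrac12+\tfrac14\eta^k\ge\tfrac12+4\epsilon .
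$$
The output of the algorithm therefore has expected return at least $1/2+2\epsilon$.

Train the algorithm, execute its output on one fresh sample, and repeat $O(\epsilon^{-2})$ times. The average return distinguishes the two cases. Each sample or feature evaluation is simulated in time $O(d)$. A running time of $O(\Gamma^{ck-1})$ would thus give a distinguisher with running time $O(d^{ck})$, contradicting the assumption.

**Part (ii), KL region.** Use the same construction with $\eta=1$. After each decision, let the environment abort with probability $1/\kappa$ and pay $1/2$. From any state, the expected number of remaining decisions is at most $\kappa$, so the remaining KL divergence is at most $\kappa\log2$. An episode is completed with probability
$$
(1-1/\kappa)^k\ge4^{-k/\kappa}\ge\sqrt\epsilon .
$$
The comparator again has return at least $1/2+4\epsilon$, and the same argument applies. ∎
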